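# Model-Independent Costs for Safety-Critical Fixed-Time Optimal Control of Safely Controllable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how to choose a running cost whose optimal trajectories respect state and input constraints and reach the origin in fixed time. The construction of Vu [1, Theorem 1] needs an identified drift and a prescribed smooth value function. Its cost can be negative, and its hypotheses exclude enclosed obstacles. We show that an explicit positive-definite cost containing no information about the dynamics suffices. It combines a state penalty of order $\|x\|^\alpha$, a reciprocal barrier, and the usual saturating input penalty.

Consider a control-affine plant on a bounded safe set. Suppose that its linearization is controllable with quadratic remainder, that every safe state can be steered safely to the origin, and that some admissible velocity points strictly inward at each boundary point. Then, for every $0<\alpha<1$ and all positive weights, optimal controls exist. All optimal trajectories of the true plant are safe and reach the origin exactly, within a uniform time. Underactuation and obstacles are allowed. The range $\alpha<1$ is sharp for this class, whereas the exact range is $\alpha<2$ under full actuation at the origin. With the penalty $\|x\|^\alpha/\alpha$, the worst-case settling time tends to the least possible value as $\alpha\to0$. The value function is not obtained in closed form, and the guarantee for learned critics is conditional on their accuracy.

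**Index Terms**—Fixed-time stability, cost design, safety-critical control, input constraints, underactuated systems, integral reinforcement learning.

## I. Introduction

A cyber–physical system often has to finish a task before a deadline, with limited actuators and without entering unsafe states. Optimal control expresses these requirements through a running cost. A cost that yields asymptotic stability, however, need not yield convergence in finite time. Fixed-time stability [2] demands still more, since the settling time must be bounded independently of the initial state.

Integral reinforcement learning (IRL) approximates an optimal value function from measured trajectories without evaluating the drift [3]. This advantage is reduced if the drift must be identified before the cost can be written down. We therefore ask whether one cost can enforce safety and fixed-time convergence for a whole class of plants.

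### A. Related Work and Motivation

Haddad and L'Afflitto gave sufficient conditions for optimal finite-time stabilization through a Lyapunov function solving the Hamilton–Jacobi–Bellman (HJB) equation [4]. Kokolakis *et al.* developed predefined-time learning for known dynamics [5]. Krstic and Bhan constructed inverse-optimal stabilizers from a control Lyapunov function and a chosen input cost [6].

Vu gave explicit fixed-time inverse-optimal costs, both with constraints [1] and without them [7]. The result improved here is [1, Theorem 1]. Its cost depends on an identified model, and its exact decay holds for that model. Proposition 2 below shows that its hypotheses exclude enclosed obstacles. They also exclude underactuation when the input matrix has constant rank near the origin.

Other works prescribe the cost directly. Gugat, Schuster, and Zuazua obtained exact arrival for linear systems on a finite horizon, using nonsmooth tracking terms with large or singular weights [8]. Weng, Chitour, and Mason obtained finite-time stabilization of linear systems from infinite-horizon costs adapted to the homogeneity of an integrator chain [9]. Vu and Doan used a model-independent penalty containing $\|x\|^\alpha$, $0<\alpha<2$ [10]. Their estimates hold outside a ball around the origin and give practical convergence. These results do not determine which exponents give exact convergence for constrained nonlinear plants.

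Several ideas used below are established. Comparing the value function with the running cost is the cost-controllability approach of predictive control [11]. Interior penalties [12] and inward-pointing conditions [13] are standard for state constraints. The threshold $\alpha=2$ is familiar from dead-core variational problems [14]. The slow motion behind our negative result is analogous to that of cheap linear-quadratic control [15]. Our steering lemma uses the degeneracy of Sobolev spaces with exponent below one [16] and the iterated convolutions associated with it [17].

### B. Contribution of the Paper

First, Theorem 1 replaces the model-dependent cost of [1] by a positive-definite cost independent of both the drift and the input matrix. Under local controllability and a matching bound on $\alpha$, optimal trajectories reach the origin safely from every state from which this is possible. If all safe states have this property and a boundary-escape condition holds, the settling time is uniformly bounded. The main step, Lemma 3(c), covers every $\alpha<1$ for a controllable linearization, whatever its controllability index.

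Second, Theorem 2 proves that the exponent ranges for full actuation and for controllable linearizations are sharp. In particular, every $\alpha>1$ fails on every underactuated plant with a controllable linearization and quadratic remainder.

Third, Theorem 3 treats compact families of drifts satisfying our assumptions uniformly. Any deadline above the worst-case minimum time is met with one cost for the whole family. Corollary 1 gives a practical fixed-time bound for approximate critics. No particular weight-update law is analyzed.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\dagger$ denotes the pseudoinverse. The letter $C$ denotes positive constants that are independent of the state and may change between occurrences. Time derivatives are understood almost everywhere.

## II. Problem Formulation and Controllability Conditions

### A. Problem Formulation

Consider
$$
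\dot x=f(x)+g(x)u,\qquad u\in\mathbb U:=\{u\in\mathbb R^m:|u_j|\le\bar u_j\},\tag{1}
$$
where $x\in\mathbb R^n$, $\bar u_j>0$, the maps $f,g$ are locally Lipschitz, and $f(0)=0$. Controls are measurable functions with values in $\mathbb U$.

Let $h_1,\dots,h_{n_h}\in C^1(\mathbb R^n)$, and call $h:=\min_i h_i$ the *clearance*. Throughout, the safe set $\mathcal C:=\{h>0\}$ is bounded and contains the origin. Fix $M>0$ bounding $\|f+gu\|$ and all $|\nabla h_i^\top(f+gu)|$ on $\overline{\mathcal C}\times\mathbb U$.

**Definition 1 (Safe minimum time).** A trajectory is *safe* if it stays in $\mathcal C$. Let $\mathcal T(x)$ be the infimum of the durations of safe trajectories from $x$ to $0$, and let $\mathcal D:=\{x\in\mathcal C:\mathcal T(x)<\infty\}$.

The following assumptions are imposed only where stated.

**Assumption 1 (Local controllability).** There are $c_T,r_T>0$ and $\theta\in(0,1]$ such that $\mathcal T(x)\le c_T\|x\|^\theta$ for $\|x\|\le r_T$.

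**Assumption 2 (Safe reachability).** $\mathcal D=\mathcal C$.

**Assumption 3 (Boundary escape).** There are $\delta_e>0$, $c_e\ge1$, and $\omega\in(0,1]$ with the following property. Every $x\in\mathcal C$ with $h(x)\le\delta_e$ can be steered to clearance $2h(x)$ within time $c_eh(x)^\omega$, with clearance at least $h(x)/c_e$ along the way.

Let $0<\delta\le\delta_e$. Repeated use of Assumption 3 steers any $x\in\mathcal C$ safely into $\{h\ge\delta\}$. Summing over the successive clearances $2^jh(x)<\delta$ shows that this maneuver satisfies
$$
\text{duration}\le C\delta^\omega,\qquad \int h^{-2}\,dt\le Ch(x)^{\omega-2},\tag{2}
$$
where $C$ depends only on $c_e$ and $\omega$.

### B. Verifiable Conditions

Write $B:=g(0)$. We use three conditions.

- **(R)** $\operatorname{rank}B=n$.
- **(K)** $f(x)=Ax+O(\|x\|^2)$ at the origin, and $(A,B)$ is controllable.
- **(I)** For each $z\in\partial\mathcal C$, some $u\in\mathbb U$ satisfies $\nabla h_i(z)^\top[f(z)+g(z)u]>0$ for all $i$ with $h_i(z)=0$.

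Each of (R) and (K) implies Assumption 1, by Lemma 3 below.

**Lemma 1 (Inward velocities).** *Condition (I) implies Assumption 3 with $\omega=1$.*

*Proof.* There is $\eta\in(0,1)$ such that every $x\in\mathcal C$ with $h(x)\le2\eta$ admits an input giving $\dot h_i\ge2\eta$ for all $i$ with $h_i(x)\le4\eta$. Otherwise, counterexamples with $\eta\to0$ would have a subsequence converging to some $z\in\partial\mathcal C$. The input supplied by (I) at $z$ would then work for its late terms.

By uniform continuity, there is $\tau\in(0,\min\{1,\eta/M\}]$, independent of $x$, such that holding this input for time $\tau$ keeps $\dot h_i\ge\eta$ for those indices. The other constraint functions stay above $3\eta$. Hence $h(x(t))\ge h(x)+\eta t$ on $[0,\tau]$. Repeating this step doubles any clearance $h(x)\le\eta$ within time $h(x)/\eta$, without going below $h(x)$. ∎

## III. Model-Independent Fixed-Time Optimal Control

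### A. Constrained Optimal-Control Formulation

Fix $\alpha,\kappa>0$ and take
$$
\ell(x,u):=Q(x)+\kappa\mathcal B(x)+\mathcal U_c(u).\tag{3}
$$
Here $Q$ is any continuous function satisfying, for some $0<k\le\bar k$,
$$
k\|x\|^\alpha\le Q(x)\le\bar k\|x\|^\alpha\quad\text{on }\overline{\mathcal C}.\tag{4}
$$
The barrier and the input penalty are
$$
\mathcal B(x):=\sum_{i=1}^{n_h}\Big(\frac1{h_i(x)}-\frac1{h_i(0)}\Big)^2,\qquad
\mathcal U_c(u):=2\sum_{j=1}^m r_j\bar u_j\int_0^{u_j}\tanh^{-1}(s/\bar u_j)\,ds,
$$
with $r_j>0$. The input penalty is that of [1], [3]. It is continuous and strictly convex on $\mathbb U$, and lies between two positive multiples of $\|u\|^2$.

Put $\delta_0:=h(0)/2$. The barrier is $O(\|x\|^2)$ at the origin and satisfies
$$
\mathcal B\le Ch^{-2}\ \text{ on }\mathcal C,\qquad \mathcal B\ge\tfrac14h^{-2}\ \text{ where }0<h\le\delta_0.\tag{5}
$$

For $x_0\in\mathcal C$, let $t_e\in(0,\infty]$ be the first exit time from $\mathcal C$, and define
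$$
J(x_0,u):=\int_0^{t_e}\ell(x,u)\,dt,\qquad V^*(x_0):=\inf_uJ(x_0,u).
$$
Neither safety nor convergence is imposed on the competing controls.

**Lemma 2 (Safety and existence).** *If $t_e<\infty$, then $J=\infty$. If $J(x_0,u)\le E$ with $0<E<\infty$, then for all $t\ge0$,*
$$
h(x(t))\ge\min\Big\{\frac{\delta_0}2,\frac{\kappa}{16ME}\Big\},\qquad
k\Big(\frac{\|x(t)\|}2\Big)^{1+\alpha}\le M\int_t^\infty\ell\,dt'.\tag{6}
$$
*The sublevel sets of $V^*$ are compact subsets of $\mathcal C$. An optimal control exists whenever $V^*(x_0)<\infty$, and along every such control*
$$
\frac d{dt}V^*(x(t))=-\ell(x(t),u(t)).\tag{7}
$$

*Proof.* If $t_e<\infty$, then $h(x(t))\le M(t_e-t)$, so the cost diverges by (5).

Suppose $J\le E$ and $h(x(t))=d\le\delta_0/2$. The clearance stays at most $2d$ for a further time $d/M$, which costs at least $\kappa/(16Md)$. Similarly, the state norm stays at least $\|x(t)\|/2$ for a further time $\|x(t)\|/(2M)$. These two observations give (6).

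Now let $\limsup_jJ(x_j,u_j)\le E$. By (6), the trajectories eventually lie in one compact subset of $\mathcal C$, and they are $M$-Lipschitz. Along a subsequence, they converge locally uniformly and the controls converge weakly in every $L^2(0,T)$. The limit is a trajectory of (1), because $\mathbb U$ is closed and convex and (1) is affine in $u$.

On $[0,T]$, the state costs converge and the convex input cost is weakly lower semicontinuous. The limit therefore has total cost at most $E$. This proves compactness and existence. Finally, tails of optimal controls are optimal, so $V^*(x(t))=\int_t^\infty\ell\,dt'$. ∎

Below, an optimal trajectory always means one of finite cost.

### B. Fixed-Time Property of the Optimal Cost

By (7), finite-time convergence follows if $V^*$ vanishes to a higher power than $Q$ at the origin. The next lemma provides this gap.

**Lemma 3 (Cost of local steering).** *Near the origin,*
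$$
V^*(x)\le C\|x\|^\beta\tag{8}
$$
*in each of the following cases:*

*(a) Assumption 1 holds, and $\beta=\theta$.*

*(b) Condition (R) holds, $\alpha<2$, and $\beta=1+\alpha/2$.*

*(c) Condition (K) holds, $\alpha<1$, and $\beta=\alpha+\big[4\sum_{i=1}^n(1-\alpha)^{-i}\big]^{-1}$.*

*Moreover, each of (R) and (K) implies Assumption 1.*

*Proof.* See Appendix A. ∎

**Theorem 1 (Model-independent constrained fixed-time cost).** *Suppose that one of the following holds:*

*(a) Assumption 1 and $0<\alpha<\theta$;*

*(b) condition (R) and $0<\alpha<2$;*

*(c) condition (K) and $0<\alpha<1$.*

*Let $\gamma:=\alpha/\beta\in(0,1)$, with $\beta$ from Lemma 3. Then the cost (3) has the following properties.*

*(i) The set $\mathcal D$ is open, and $V^*$ is finite exactly on $\mathcal D$. There it is continuous and positive definite, with compact sublevel sets. An optimal control exists from every point of $\mathcal D$. All optimal trajectories are safe and reach the origin in finite time, uniformly on compact subsets of $\mathcal D$. The origin is Lyapunov stable for these trajectories.*

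*(ii) Wherever $V^*$ is differentiable, $\min_{u\in\mathbb U}[\ell+\nabla V^{*\top}(f+gu)]=0$, with unique minimizer*
$$
u^*(x)=-U\tanh\big(\tfrac12U^{-1}R^{-1}g(x)^\top\nabla V^*(x)\big),\tag{9}
$$
*where $U=\operatorname{diag}(\bar u_j)$ and $R=\operatorname{diag}(r_j)$. Every optimal control agrees with (9) at almost every time at which $V^*$ is differentiable at $x(t)$.*

*(iii) If Assumptions 2 and 3 also hold, put $\nu:=2/(2-\omega)>1$. There are $a,b>0$ such that*
$$
Q+\kappa\mathcal B\ge a(V^*)^\gamma+b(V^*)^\nu\quad\text{on }\mathcal C.\tag{10}
$$
*Every optimal trajectory then satisfies $\dot V^*\le-a(V^*)^\gamma-b(V^*)^\nu$, and*
$$
x(t)=0\quad\text{for all }t\ge T_{\max}:=\frac1{a(1-\gamma)}+\frac1{b(\nu-1)}.\tag{11}
$$

*Proof.* (i) A safe trajectory that reaches the origin, continued by $u=0$, has finite cost. Conversely, a trajectory of finite cost is safe and tends to the origin by (6). Assumption 1, which holds in all three cases, then shows that its initial state belongs to $\mathcal D$. Lemma 2 gives existence, safety, positive definiteness, and compactness of sublevel sets. In particular, $V^*$ is lower semicontinuous.

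Fix $x\in\mathcal D$ and a small $r>0$. Follow an optimal control until the state lies in the open ball of radius $r$. From a nearby point $x'$, the same control is safe on this finite interval, has nearly the same cost, and ends in the same ball. Thus (8) gives
$$
\limsup_{x'\to x}V^*(x')\le V^*(x)+Cr^\beta .
$$
Hence $\mathcal D$ is open, and letting $r\to0$ proves continuity. Lyapunov stability follows from (6) and (8).

On any sublevel set $\{V^*\le E\}$, inequality (8) holds after enlarging its constant. Therefore
$$
Q\ge a_E(V^*)^\gamma\quad\text{on }\{V^*\le E\}\tag{12}
$$
for some $a_E>0$. By (7), optimal trajectories starting there settle within time $E^{1-\gamma}/[a_E(1-\gamma)]$. Every compact subset of $\mathcal D$ lies in such a sublevel set.

(ii) This is the usual dynamic-programming argument. Let $V^*$ be differentiable at $x$, and put $H(v):=\ell(x,v)+\nabla V^*(x)^\top[f(x)+g(x)v]$. Along any control from $x$,
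$$
V^*(x(t))-V^*(x)+\int_0^t\ell\,dt'=\int_0^tH(u(t'))\,dt'+o(t).
$$
The left side is nonnegative for every control and zero for an optimal one. Constant controls give $H\ge0$, and an optimal control gives $\min H=0$. Restarting this identity at a Lebesgue point of an optimal control shows that its value there minimizes $H$. Strict convexity and $\nabla\mathcal U_c(u)=2RU\tanh^{-1}(U^{-1}u)$ give (9).

(iii) By Assumption 2 and part (i), $V^*$ is bounded on the compact set $\{h\ge\delta_e\}$. Since $\ell\le Ch^{-2}$ and $h$ is bounded above, (2) yields
$$
V^*\le C_*h^{\omega-2}\quad\text{on }\mathcal C
$$
for some $C_*>0$. Put $E:=C_*\delta_0^{\omega-2}$.

Where $V^*\ge E$, we have $h\le\delta_0$, so (5) gives
$$
\kappa\mathcal B\ge\frac\kappa4\Big(\frac{V^*}{C_*}\Big)^\nu .
$$
In this region, $(V^*)^\gamma\le E^{\gamma-\nu}(V^*)^\nu$. Where $V^*\le E$, use (12) and $(V^*)^\nu\le E^{\nu-\gamma}(V^*)^\gamma$. Together these estimates prove (10) for sufficiently small $a,b$.

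Equation (7) now gives the differential inequality. As in [2], (11) follows from $\int_0^\infty(av^\gamma+bv^\nu)^{-1}dv\le T_{\max}$. ∎

**Remark 1 (Necessity).** Assumption 2 is necessary for any controller to reach the origin safely from all of $\mathcal C$. Assumption 1 is necessary for (10). Indeed, (10) bounds $V^*$ by a power of $\|x\|$ near the origin, and (7) then gives $\mathcal T\le C(V^*)^{1-\gamma}$.

**Remark 2 (Closed-loop implementation).** The value function need not be differentiable everywhere, and an optimal feedback need not be continuous. One may instead minimize $\int_0^T\ell\,dt+V^*(x(T))$ on successive windows of any length $T>0$. The resulting integral Bellman identities telescope, so the concatenated control is optimal.

The input box in (1) is closed, whereas [1] uses an open box. Under full actuation at the origin, the strict input bounds are recovered.

**Proposition 1 (Strict input admissibility).** *In case (b) of Theorem 1, let $Q$ be locally Lipschitz away from the origin. Then $V^*$ is locally Lipschitz on $\mathcal D$, and optimal controls satisfy $|u_j(t)|<\bar u_j$ almost everywhere.*

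*Proof.* On a small ball of radius $2r$, all velocities of some fixed positive norm are attainable. Steering along segments shows that $V^*$ is Lipschitz there.

An optimal trajectory from $x\in\{V^*\le E\}$ enters the closed ball of radius $r$ within time $E/(kr^\alpha)$. Apply the same control from a nearby point $x'$ until that time. Gronwall's inequality and (6) give $V^*(x')\le V^*(x)+C_E\|x'-x\|$, uniformly on this sublevel set. This proves local Lipschitz continuity.

At a time when (1) and (7) hold, compare the optimal control with a short application of a constant input $v$. The Lipschitz bound gives
$$
\mathcal U_c(u(t))-\mathcal U_c(v)\le C_E'\|u(t)-v\|\quad\text{for all }v\in\mathbb U.
$$
This is impossible on a face of $\mathbb U$, where $\mathcal U_c$ has infinite normal slope. ∎

### C. Sharpness of the Penalty Exponent

Let $P:=I-BB^\dagger$. This is the orthogonal projection onto the directions that are not directly actuated at the origin.

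**Theorem 2 (Sharp exponents).** *The following statements hold for all positive weights in (3).*

*(i) Under (R) or (K), if $\alpha\ge2$, no optimal trajectory from a nonzero state reaches the origin.*

*(ii) Under (K), suppose $\operatorname{rank}B<n$ and $1<\alpha<2$. There is $\lambda>0$ such that, for each $\epsilon>0$, all optimal trajectories from sufficiently small $x_0\ne0$ with $\|Px_0\|\ge\epsilon\|x_0\|$ satisfy*
$$
\|Px(t)\|\ge\tfrac12e^{-\lambda t}\|Px_0\|\qquad(t\ge0).\tag{13}
$$

*(iii) Let $\alpha=1$, $n\ge2$, and $\mu\ge8\bar k/k$. The plant*
$$
\dot x_1=-\mu x_1+x_2,\qquad \dot x_j=u_{j-1}\ \ (2\le j\le n),\tag{14}
$$
*with $\bar u_j=2$ and $h=1-\|x\|^2$, satisfies (K), (I), and Assumption 2. The conclusion of (ii) holds for it.*

Thus, under (R), all optimal trajectories converge in finite time exactly when $\alpha<2$. In each dimension $n\ge2$, the penalty $k\|x\|^\alpha$ has this property for all plants satisfying (K) exactly when $\alpha<1$.

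*Proof.* Under either (R) or (K), there is a locally exponentially stabilizing feedback of size $O(\|x\|)$. Under (R), take $-g^\dagger(f+x)$. Under (K), take a stabilizing linear feedback. Consequently,
$$
V^*(x)\le C\|x\|^{\min\{\alpha,2\}}\quad\text{near the origin}.\tag{15}
$$

Suppose $\alpha\ge2$ and an optimal trajectory first reaches the origin at $T>0$. For $t<T$ close to $T$, backward Gronwall and Cauchy–Schwarz inequalities give
$$
\|x(t)\|^2\le C(T-t)\int_t^T\|u\|^2dt'\le C(T-t)V^*(x(t))\le C(T-t)\|x(t)\|^2 .
$$
This is impossible as $t\uparrow T$, proving (i). We prove (ii) and (iii) together.

*Step 1: an upper bound.* We claim that, near the origin,
$$
V^*(x)\le C_0\|Px\|^\alpha+C_1\|x\|^{1+\alpha/2},\tag{16}
$$
with $C_0=k/8$ in case (iii). Choose $L$ such that
$$
\|f(x)+(g(x)-B)u\|\le L\|x\|\quad\text{on }\overline{\mathcal C}\times\mathbb U.\tag{17}
$$
Put $\delta=\|x\|$, and apply the constant input $-B^\dagger x/\tau$ for time $\tau=\delta^{1-\alpha/2}$. It has size $O(\delta^{\alpha/2})$, so it is admissible for small $\delta$. By (17), the state remains $O(\delta)$ and ends at $Px+O(\tau\delta)$. The cost incurred is $O(\tau\delta^\alpha)$. Applying (15) at the endpoint and using $\tau^\alpha\le\tau$ proves (16).

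For (14), this input sets $x_2,\dots,x_n$ exactly to zero. Continuing with $u=0$ costs at most $\bar k|x_1(\tau)|/\mu+C\delta^2$. This gives $C_0=k/8$.

*Step 2: slow motion on one interval.* We claim that there is $\tau_0>0$ such that every optimal trajectory with $V^*(x_0)\le2C_0\|Px_0\|^\alpha$ satisfies
$$
\|Px(t)\|\ge\tfrac12\|Px_0\|\qquad(0\le t\le\tau_0).\tag{18}
$$
In case (ii), $PB=0$, (17), and Hölder's inequality give
$$
\|Px(t)-Px_0\|\le Lt^{1-1/\alpha}\big(V^*(x_0)/k\big)^{1/\alpha}\le Lt^{1-1/\alpha}(2C_0/k)^{1/\alpha}\|Px_0\|.
$$
In case (iii), variation of constants gives
$$
|x_1(t)|\ge e^{-\mu t}|x_1(0)|-V^*(x_0)/k\ge\big(e^{-\mu t}-\tfrac14\big)|x_1(0)|.
$$
Each estimate implies (18) for small $\tau_0$.

*Step 3: recurrence.* By (6), we can choose $v_0>0$ so small that both (16) and $C_1\|x\|^{1-\alpha/2}\le k\tau_0/16$ hold on $\{V^*\le v_0\}$. Define
$$
\mathcal S:=\big\{x\ne0:V^*(x)\le\min\{v_0,\,2C_0\|Px\|^\alpha\}\big\}.
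$$
Consider an optimal trajectory from $x_0\in\mathcal S$. Averaging its cost over $[\tau_0/2,\tau_0]$ and using (18), we find $t_1$ in this interval with
$$
k\|x(t_1)\|^\alpha\le\frac{2V^*(x_0)}{\tau_0}\le\frac{16C_0}{\tau_0}\|Px(t_1)\|^\alpha .
$$
Also, $V^*(x(t_1))\le v_0$. The last term of (16) at $x(t_1)$ is therefore at most $C_0\|Px(t_1)\|^\alpha$, so $x(t_1)\in\mathcal S$.

The argument can now be repeated. Each step lasts at least $\tau_0/2$ and loses at most a factor of two in $\|Px\|$. This proves (13) on $\mathcal S$, with $\lambda=(\ln4)/\tau_0$. By (16), $\mathcal S$ contains all sufficiently small nonzero states with $\|Px\|\ge\epsilon\|x\|$.

It remains to check the hypotheses for (14). This linear plant is controllable. The feedback $u_1=-x_1-x_2$, $u_{j-1}=-x_j$ for $j\ge3$, is admissible on the closed unit ball and gives $\frac d{dt}\|x\|^2\le-2\|x\|^2$. This proves (I) and, with Lemma 3, Assumption 2. ∎

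### D. Comparison With the Inverse-Optimal Construction

Theorem 1 of [1] starts from
$$
V_d=V_0+\sum_ip_i[b_i-b_i(0)]^2,\qquad b_i=\log\Big(1+\frac1{q_ih_i}\Big),
$$
where $p_i,q_i>0$ and $V_0\in C^1(\mathcal C)$ is positive definite. For prescribed $a,b>0$ and $\frac12<\gamma<1<\nu$, it requires on $\mathcal C\setminus\{0\}$ that
$$
c_d:=g^\top\nabla V_d\ne0,\qquad |\nabla V_d^\top f+aV_d^\gamma+bV_d^\nu|<\sum_j\bar u_j|c_{d,j}|,\tag{19}
$$
with the identified drift in the role of $f$. The next result compares the two sets of hypotheses for the same drift. Its topological ingredients are classical [18], [19].

**Proposition 2 (Comparison of hypotheses).** *Suppose (19) holds.*

*(i) Assumption 2 holds, and no sphere contained in $\mathcal C$ encloses an unsafe point.*

*(ii) If $g$ has constant rank near the origin, then (R) holds.*

*(iii) Suppose $\nabla V_0$ is bounded, the $h_i$ are $C^2$, and each boundary point has exactly one active constraint, whose gradient there is nonzero. Then (I) holds.*

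*Proof.* (i) By (19) and a partition of unity, there is a smooth $\mathbb U$-valued feedback on $\mathcal C\setminus\{0\}$ with $\dot V_d\le-aV_d^\gamma-bV_d^\nu$. The sublevel sets of $V_d$ are compact in $\mathcal C$, so Assumption 2 follows. After a cutoff near the origin, the closed-loop flow carries any compact subset of $\mathcal C$ into a small ball without leaving $\mathcal C$. A sphere enclosing an unsafe point cannot be contracted in this way.

(ii) If the rank were less than $n$, there would be a continuous unit field $w$ near the origin with $g^\top w=0$. By (19), $\nabla V_d$ is never a multiple of $w$ away from the origin. The two fields therefore have the same degree on a small sphere, namely zero. But a $C^1$ function has gradient degree one at an isolated critical point that is a local minimum [19].

(iii) Let $h_i(z)=0$ at $z\in\partial\mathcal C$, and put $\psi:=\max_{u\in\mathbb U}\nabla h_i^\top(f+gu)$. Near $z$, the feedback from (i) gives
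$$
\dot V_d=O(1)-\frac{2p_i[b_i-b_i(0)]}{h_i(1+q_ih_i)}\dot h_i\le-c\log^{2\nu}(1/h_i)
$$
for some $c>0$. Thus $\psi\ge c'h_i\log^{2\nu-1}(1/h_i)$ at safe points near $z$, with $c'>0$. The function $\psi$ is locally Lipschitz. If $\psi(z)\le0$, we would have $\psi\le Ch_i$ along the inward normal at $z$, a contradiction. ∎

Under these regularity conditions, Theorem 1 applies to every plant covered by [1, Theorem 1]. It also covers plants such as (14), for which (19) is impossible. In exchange, the value function and the constants $a,b$ are no longer prescribed. The next section shows how the deadline can still be controlled.

## IV. Closed-Loop Settling Time and Approximate Critics

### A. Attainable Deadlines

Fix $g$, $\mathbb U$, and the constraints. Let $\mathcal F$ be a nonempty family of drifts as in (1), compact in the uniform norm on $\overline{\mathcal C}$. A single drift is allowed. Define
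$$
T^\star:=\sup_{f\in\mathcal F}\ \sup_{x\in\mathcal C}\mathcal T_f(x).
$$
No safe controller can guarantee a deadline below $T^\star$, even with knowledge of the drift.

**Theorem 3 (Asymptotically minimal deadline).** *Suppose all members of $\mathcal F$ satisfy Assumptions 1–3 with common constants. Take $Q=\|x\|^\alpha/\alpha$, with $\kappa$ and the $r_j$ fixed. Let $T_\alpha$ be the supremum of the settling times over all $f\in\mathcal F$, all initial states, and all corresponding optimal trajectories. Then*
$$
T^\star<\infty,\qquad \lim_{\alpha\downarrow0}T_\alpha=T^\star .
$$

*Proof.* Clearly $T_\alpha\ge T^\star$. Compactness allows a common $M$ for the family. Fix $\epsilon>0$, and choose $\delta$ so that the duration in (2) is at most $\epsilon$.

For each $(f,x)\in\mathcal F\times\{h\ge\delta\}$, choose a safe control reaching the origin within time $\mathcal T_f(x)+\epsilon$. For nearby pairs $(f',x')$, this control keeps a common positive clearance and ends near the origin. If the neighborhood is small enough, Assumption 1 completes the transfer within time $\epsilon$, inside $\{h\ge\delta_0\}$.

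Finitely many such neighborhoods cover $\mathcal F\times\{h\ge\delta\}$. Together with (2), this proves $T^\star<\infty$. It also provides, for every $f$ and every $x\in\mathcal C$, a safe transfer to the origin with
$$
\text{duration}\le T^\star+3\epsilon,\qquad \int(\kappa\mathcal B+\mathcal U_c)\,dt\le C_\epsilon h(x)^{\omega-2}.
$$
These transfers do not depend on $\alpha$.

The function $W:=\alpha V^*$ is the value for the running cost $\|x\|^\alpha+\alpha(\kappa\mathcal B+\mathcal U_c)$. Since $\mathcal C$ is bounded, all sufficiently small $\alpha$ satisfy
$$
Z:=W-T^\star-4\epsilon\le\alpha C_\epsilon h^{\omega-2}.
$$
For small $\alpha$, the inequality $Z\ge\epsilon$ forces $h\le\delta_0$. While it holds along an optimal trajectory, (5) and (7) give
$$
\dot Z\le-\frac{\alpha\kappa}4\Big(\frac Z{\alpha C_\epsilon}\Big)^\nu,\qquad \nu=\frac2{2-\omega}.
$$
Hence $W\le w:=T^\star+5\epsilon$ after a time $O(\alpha^{\nu-1})$, uniformly in the drift and the initial state.

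The proof of Lemma 3(a) gives $W\le C\|x\|^\theta$ on a fixed neighborhood of the origin, uniformly in $f$ and $\alpha\le1$. Thus $W\le C'\|x\|^\theta$ on $\{W\le w\}$, with the same uniformity. It follows that $\dot W\le-(W/C')^{\alpha/\theta}$ there. For $\alpha<\theta$, the remaining time is at most
$$
\frac{(C')^{\alpha/\theta}w^{1-\alpha/\theta}}{1-\alpha/\theta},
$$
which tends to $w$ as $\alpha\downarrow0$. Letting $\epsilon\to0$ completes the proof. ∎

The cost in Theorem 3 is common to the family. The optimal control still depends on the actual drift.

### B. Practical Fixed-Time Convergence With an Approximate Critic

In the next statement, $Y(t)$ is the value of a possibly time-varying critic along the measured trajectory. Write $\phi(v):=av^\gamma+bv^\nu$.

**Corollary 1 (Approximate Bellman inequality).** *Assume the hypotheses of Theorem 1(iii), and consider any trajectory starting in $\mathcal C$. Let $Y\ge0$ be locally absolutely continuous on $[0,t_e)$. Suppose that, for some $\rho\ge1$ and $\Delta,\varepsilon\ge0$,*
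$$
Y(t)\le\rho V^*(x(t))+\Delta,\qquad Y(t)-Y(s)+\int_s^t\ell\,dt'\le\varepsilon(t-s)\tag{20}
$$
*whenever $0\le s\le t<t_e$. Then the trajectory is safe for all time. With $\bar Y:=\Delta+\rho\phi^{-1}(2\varepsilon)$,*
$$
\|x(t)\|\le2\max\Big\{(2\varepsilon/k)^{1/\alpha},\,(2M\bar Y/k)^{1/(1+\alpha)}\Big\}\quad\text{for }t\ge2\rho T_{\max}.
$$
*In particular, convergence is exact if $\Delta=\varepsilon=0$.*

*Proof.* By (20), $\int_0^t\ell\,dt'\le Y(0)+\varepsilon t$. Lemma 2 therefore excludes a finite exit time.

Put $Z:=(Y-\Delta)/\rho\le V^*$. Whenever $Z>\phi^{-1}(2\varepsilon)$, inequalities (10) and (20) give $\dot Z\le-\phi(Z)/(2\rho)$. Hence $Y(t)\le\bar Y$ for $t\ge2\rho T_{\max}$.

At such a time, let $r=\|x(t)\|/2$. Applying (20) on $[t,t+r/M]$ gives $r(kr^\alpha-\varepsilon)\le M\bar Y$. Either $kr^\alpha\le2\varepsilon$, or this inequality implies $kr^{1+\alpha}\le2M\bar Y$. ∎

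The second condition in (20) involves only measured data. The first is an accuracy requirement that a learning scheme must establish separately.

### C. Example

The benchmark of [1] has $g=I_3$, $\bar u_j=8$, and
$$
f(x)=\begin{bmatrix}-\tanh(x_1+x_2)-0.4x_1^3\\-\sin(x_2+x_3)-0.3x_1x_2\\-x_3/(1+x_3^2)-0.2\tanh(x_1x_3)\end{bmatrix}.
$$
Its safe set is the open ball of radius $2.4$ with three disjoint closed balls removed from its interior. By Proposition 2(i), no choice of $V_d$ satisfies (19) on this whole set.

On the outer ball, $|f_j|\le7$, so every velocity of norm at most one is attainable. The safe set is connected and its boundary spheres are disjoint. Thus (R), (I), and Assumption 2 hold. Theorem 1 gives safe and exact fixed-time convergence from every safe state, for every $0<\alpha<2$.

To bound the deadline, follow the segment to the origin at unit speed, replacing each obstructed part by a shortest arc on a slightly larger sphere. Each arc is at most $\pi/2$ times as long as its chord, so $T^\star\le1.2\pi<3.8$. By Theorem 3, the penalty $\|x\|^\alpha/\alpha$ with sufficiently small $\alpha$ makes every optimal trajectory settle within $3.8$ s.

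## V. Conclusion

Under local controllability, safe reachability, and boundary escape, an explicit cost with a sufficiently small exponent makes every optimal trajectory safe and exactly fixed-time convergent. The cost requires neither a model nor a prescribed value function. The sharp exponent threshold is one for the class of plants satisfying (K), and two under full actuation at the origin. Small exponents, suitably weighted, approach the minimum possible deadline. Designing a critic update that guarantees (20) for this possibly nonsmooth value function is left open.

## Appendix A: Proof of Lemma 3

Let $\delta:=\|x\|>0$ be small. Each control below is continued by zero after reaching the origin.

*(a)* Choose a safe transfer of duration at most $2c_T\delta^\theta$. It stays within distance $2Mc_T\delta^\theta$ of the origin, where $\ell$ is bounded. Its cost is therefore $O(\delta^\theta)$.

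*(b)* Put $\tau:=\delta^{1-\alpha/2}$ and $\xi(t):=(1-t/\tau)x$. Since $g$ has full row rank near the origin, this path is generated by
$$
u=-g(\xi)^\dagger[x/\tau+f(\xi)]=O(\delta^{\alpha/2}).
$$
The input is admissible for small $\delta$, and the cost is $O(\tau\delta^\alpha)=O(\delta^{1+\alpha/2})$.

*(c)* We construct a short maneuver that halves the state norm. It uses tall, narrow excursions, which are inexpensive because $\alpha<1$.

*Step 1: a pulse with small derivatives in $L^\alpha$.* Define
$$
e_i:=(1-\alpha)^{-i},\qquad N:=\sum_{i=1}^ne_i,\qquad \sigma:=\frac1{4N},\qquad s:=\delta^\sigma,\qquad \tau_i:=s^{e_i}.
$$
Then $\tau_1\ge\dots\ge\tau_n$ and $\tau:=\sum_{i=1}^n\tau_i\le ns\le1$. Let
$$
\chi_i:=\tau_i^{-1}\mathbf 1_{[0,\tau_i]},\qquad \varphi:=\chi_1*\dots*\chi_n .
$$
The function $\varphi$ is nonnegative, has integral one, and is supported in $[0,\tau]$. Its derivatives of order at most $n-2$ are Lipschitz and vanish at $0$ and $\tau$.

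Differentiating a convolution with $\chi_i$ produces a difference quotient with step $\tau_i$. Thus, for $0\le j\le n-1$, the derivative $\varphi^{(j)}$ equals $(\tau_1\cdots\tau_j)^{-1}$ times a signed sum of $2^j$ translates of $\chi_{j+1}*\dots*\chi_n$. This last function is bounded by $1/\tau_{j+1}$ and is supported in an interval of length at most $n\tau_{j+1}$. Subadditivity of $t\mapsto t^\alpha$ gives
$$
\|\varphi^{(j)}\|_\infty\le2^ns^{-N}=2^n\delta^{-1/4},\qquad
\int|\varphi^{(j)}|^\alpha dt\le2^nn\frac{\tau_{j+1}^{1-\alpha}}{(\tau_1\cdots\tau_j)^\alpha}=2^nns.\tag{21}
$$
The last equality uses $(1-\alpha)e_{j+1}=e_j$ and $\alpha(e_1+\dots+e_j)=e_j-1$, where $e_0=1$.

*Step 2: the linearized motion.* By controllability, write $x=\sum_{i=0}^{n-1}A^iBv_i$ with $\|v_i\|\le C\delta$. On $[0,\tau]$, apply
$$
u(t):=-\sum_{i=0}^{n-1}\varphi^{(i)}(t)v_i .
$$
Repeated integration by parts shows that the solution of $\dot z=Az+Bu$, $z(0)=x$, is
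$$
z(t)=e^{At}x-\int_0^te^{A(t-t')}x\,\varphi(t')\,dt'-\sum_{0\le j<i\le n-1}\varphi^{(j)}(t)A^{i-1-j}Bv_i .
$$
At $t=\tau$, the sum vanishes and the first two terms cancel up to $O(\tau\delta)$. Together with (21), this gives
$$
\|u\|_\infty+\|z\|_\infty\le C\delta^{3/4},\qquad \int_0^\tau\|z\|^\alpha dt\le Cs\delta^\alpha,\qquad \|z(\tau)\|\le Cs\delta.\tag{22}
$$
In particular, the input is admissible for small $\delta$.

*Step 3: the nonlinear motion.* Let $\xi$ be the trajectory of (1) from $x$ under this input. As long as $\|\xi-z\|\le\delta^{3/4}$, condition (K) and (22) give
$$
\|f(\xi)-A\xi+(g(\xi)-B)u\|\le C\delta^{3/2}.
$$
Variation of constants then yields $\|\xi-z\|\le C\delta^{3/2}$. For small $\delta$ this is strictly below $\delta^{3/4}$, so the estimate holds on all of $[0,\tau]$. The maneuver is therefore safe, and
$$
\|\xi(\tau)\|\le C(s\delta+\delta^{3/2})\le\delta/2,
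$$
$$
\int_0^\tau\ell(\xi,u)\,dt\le C\big(s\delta^\alpha+\tau\delta^{3\alpha/2}+\tau\delta^{3/2}\big)\le C\delta^{\alpha+\sigma}.
$$

*Step 4: iteration.* Repeat the maneuver from each nonzero endpoint. The $j$th starting norm is at most $2^{-j}\delta$. Summing geometric series, the total duration is at most $C\delta^\sigma$ and the total cost is at most $C\delta^{\alpha+\sigma}$. The excursions tend to zero, so the concatenated trajectory reaches the origin at the end of this finite interval. This proves (c).

Finally, the transfers in (b) and (c) take time bounded by a positive power of $\delta$. Using either construction with $\alpha=1/2$ proves Assumption 1. ∎
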